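\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\qm}{\mathrm{QM}[g]_{2k}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\vrad}{\operatorname{vrad}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Sample Complexity of Moment-SOS Relaxations]
{Sample Complexity of Moment-SOS Relaxations for Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds the number of samples needed by Moment-SOS relaxations of distributionally robust optimization (DRO) with empirical moments of degree at most $d$. The random vector is assumed to have $p$ independent bounded coordinates, whose orthonormal polynomials up to degree $d$ are uniformly bounded, and the support constraints are assumed to be separable. We prove that $p^{d/2}(k\log p)^{O(d)}$ samples estimate the means of all degree-$d$ polynomials in the $k$th order quadratic module with small relative error. This gives an out-of-sample guarantee for every robust constraint whose upper bound is certified at order $k$. The exponent $d/2$ is optimal for even $d$. For $d\ge3$, the unrelaxed DRO can violate the guarantee with $p^{d-1}$ samples. We also extend Blekherman's volume bound for sums of squares to every order of the hierarchy on the sphere, up to a factor $(k\log p)^{4d}$. The main tool is a construction of high order pseudo-moments whose random low degree part is prescribed exactly.
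\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) is used when a distribution is known only through data. Write $x$ for the decision and $\xi=(\xi_1,\ldots,\xi_p)$ for the random vector. We consider the problem
\begin{equation}\label{eq:dro}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\mathit{s.t.} & \inf\limits_{\mu\in\mc M}\E_\mu[h(x,\xi)]\ge0,
\end{array}\right.
\end{equation}
where $h$ is polynomial in $\xi$. The ambiguity set is
\[
\mc M=\{\mu:\ \supp\mu\subseteq S,\ \E_\mu([\xi]_d)\in Y\},\qquad
S=\{\xi\in\re^p: g(\xi)\ge0\}.
\]
Here $g=(g_i)$ is a finite tuple of polynomials and $[\xi]_d$ lists the monomials of degree at most $d$. Let $\xi^{(1)},\ldots,\xi^{(M)}$ be independent samples from the true distribution $\nu$, and let $\nu_M$ be their empirical measure. We suppose that $Y$ contains the empirical moment vector $\hat y\coloneqq\E_{\nu_M}([\xi]_d)$. For instance, $Y$ can be $\{\hat y\}$ or a box around it.

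The Moment-SOS method of Nie, Yang, Zhong and Zhou \cite{NYZZ} and of Nie and Zhong \cite{NZ} replaces the robust constraint by the membership
\begin{equation}\label{eq:relax}
h(x,\cdot)\in\qm+Y^*.
\end{equation}
The cone $\qm$ is the $k$th order quadratic module, and $Y^*\subseteq\re[\xi]_d$ is the dual cone of $Y$. We allow the degree of $h$ in $\xi$ to exceed $d$; the higher moments are then left free. The experiment in \cite[Example~5.5]{NZ} examines how the moment degree affects sample efficiency and out-of-sample performance. It suggests a basic question: how many samples make a decision satisfying \eqref{eq:relax} nearly feasible for $\nu$?

For means and covariances, finite sample guarantees go back to Delage and Ye \cite{DY}. For general $d$, estimating the whole moment vector takes $O(p^d)$ samples. At the initial order $k=d/2$ one only needs lower bounds for empirical moment matrices, and $O(p^{d/2})$ samples suffice for this \cite{Oli}. At order $k$ the same argument needs $O(p^k)$ samples. In the archimedean case, the cones $\qm$ eventually contain every polynomial that is positive on $S$ \cite{Put}. So it is unclear whether the bound for the initial order survives when the algorithm increases $k$.

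The question is related to random tensors. SOS methods decompose random cubic tensors with nearly $p^{3/2}$ components \cite{KP,MSS}, and Wein \cite{Wein} proves a matching lower bound for low degree polynomial algorithms. Faces of the pseudo-moment cone spanned by few generic atoms are studied in \cite{KY}. Lower bounds for high orders of the SOS hierarchy come from the pseudo-calibration method \cite{BHKKMP}. They are known for tensor principal component analysis \cite{HKPRSS,PR} and non-Gaussian component analysis \cite{DKPP}, and are stated with a loss of an arbitrarily small power of $p$. Those works construct pseudo-moments that are correlated with the data. For $Y=\{\hat y\}$, the low degree pseudo-moments must instead equal given values.

\subsection*{Contributions}

We answer the question under the following assumption.

\begin{assumption}\label{as:main}
(i) The measure $\nu=\nu_1\times\cdots\times\nu_p$ has compact support. The orthonormal polynomials $\phi_{l,0}=1,\phi_{l,1},\ldots,\phi_{l,d}$ of each $\nu_l$ satisfy $|\phi_{l,j}|\le\kappa$ on $\supp\nu_l$. (If $\supp\nu_l$ has only $r\le d$ points, we put $\phi_{l,j}=0$ for $j\ge r$.)

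(ii) Each $g_i$ is a sum of univariate polynomials, and $\supp\nu\subseteq S$.
\end{assumption}

The bound $\kappa$ does not depend on $p$ if the marginals come from a fixed finite family, or if they have densities on $[0,1]$ with a common positive lower bound. Part (ii) covers boxes, polyhedra and balls. Our results are the following.

\begin{itemize}
\item Let $M\ge p^{d/2}$ and $k\ge1$. With probability at least $1-p^{-k}$, every $q\in\qm$ of degree at most $d$ satisfies
\[
\big|\E_{\nu_M}[q]-\E_\nu[q]\big|\le C\kappa^{2d}(k\log p)^{4d}\sqrt{\frac{p^{d/2}}{M}}\ \E_\nu[q],
\]
where $C$ depends only on $d$ (Theorem~\ref{thm:main}). So, up to logarithms, every fixed order needs only the square root of the number of moments. The exponent $d/2$ is optimal for even $d$.

\item This gives an out-of-sample guarantee for \eqref{eq:relax}, whenever an upper bound of $h(x,\cdot)$ is certified at order $k$ (Corollary~\ref{cor:dro}). It does not depend on the dimension of $x$ or on convexity.

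\item The guarantee is an effect of the relaxation. For uniform data on a cube, $d\ge3$ and $p^{d/2+\eta}\le M\le p^{d-1}$, the exact problem \eqref{eq:dro} can violate it, while it holds for all orders $k\le p^{\eta/(9d)}$ (Theorem~\ref{thm:gap}).

\item Blekherman \cite{Ble} proved that few nonnegative forms of even degree $d\ge4$ are sums of squares. We show that his volume bound holds at every order $k$ on the sphere, up to a factor $(k\log p)^{4d}$ (Theorem~\ref{thm:vol}).
\end{itemize}

All of these rest on Theorem~\ref{thm:ext}. Its pseudo-density is a modification of pseudo-calibration \cite{BHKKMP}, in which an exponential family is inverted formally so that the low moments are exact. That such an inversion cancels weakly connected terms is an idea from statistical mechanics \cite{DM}. The main new step is the proof of positivity. It bounds the Schur complements of the moment matrix by one weighted operator estimate (Lemma~\ref{lem:schur}), and it needs no graph matrix decomposition.

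Section~\ref{sc:pre} fixes notation. Section~\ref{sc:ext} constructs the pseudo-moments, and Section~\ref{sc:sample} derives the sample bounds. Section~\ref{sc:compare} compares the hierarchy with the cone of all nonnegative polynomials. Section~\ref{sc:con} lists open questions.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
Throughout, $p\ge d\ge2$ and $[p]=\{1,\ldots,p\}$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. For a vector $u$ and a set $I\subseteq[p]$, write $u^I=\prod_{l\in I}u_l$. The symbol $\|\cdot\|$ stands for a Hilbert space norm or an operator norm. The index positions of a tensor are called its \emph{legs}. The tensor $\off(A)$ is obtained from $A$ by setting to zero all entries with a repeated index.

The cone $\qm$ consists of the polynomials $\sigma_0+\sum_i g_i\sigma_i$, where the $\sigma_i$ are sums of squares (SOS) and each summand has degree at most $2k$. Since $\hat y\in Y$, every $q\in Y^*$ has degree at most $d$ and satisfies $\E_{\nu_M}[q]\ge0$.

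Let $u$ be uniform on the cube $\{-1,1\}^p$. Functions of $u$ are written as multilinear polynomials, and $\Pi$ deletes the terms of degree greater than $d$. A function $\psi(u)$ is a \emph{pseudo-density of order $k$} if $\E_u[\psi]=1$ and $\E_u[\psi q^2]\ge0$ whenever $\deg q\le k$. Let $\mc F_k$ be the set of all $F=\sum_{|I|\le d}F_Iu^I$ such that $F_\emptyset=1$ and $\E_u[\psi F]\ge0$ for every such $\psi$. Genuine densities are pseudo-densities. Hence each $F\in\mc F_k$ is nonnegative, and $|F_I|\le1$.

Let $\omega=(\omega_a)$ be a standard Gaussian vector and $\partial=(\partial/\partial\omega_a)$. The Hermite expansion of a polynomial $v(\omega)$ of degree at most $m$ gives $\sum_a\|\partial_av\|^2\le m\|v\|^2$ in the $L^2$ norm. By iteration,
\begin{equation}\label{eq:der}
\sum_{a_1,\ldots,a_n}\|\partial_{a_1}\cdots\partial_{a_n}v\|^2\le m^n\|v\|^2 .
\end{equation}
Let $\alpha,\beta$ be vectors of variables indexed like $\omega$. The linear map $\mc W:\re[\alpha]\to\re[\omega]$ sends a monomial to the corresponding product of monic Hermite polynomials. If $P$ is multilinear, then $\mc WP=P(\omega)$. If $P(\alpha+\beta)=\sum_\sigma A_\sigma(\alpha)A'_\sigma(\beta)$, then Gaussian integration by parts and the Leibniz rule give
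\begin{equation}\label{eq:wick}
\E[(\mc WP)\,vv']=\E[P(\partial)(vv')]=\sum_\sigma\E\big[(A_\sigma(\partial)v)\,(A'_\sigma(\partial)v')\big].
\end{equation}

Finally, let $z$ be a centered random variable with $|z|\le\kappa$. For every convex $\chi$,
\begin{equation}\label{eq:cvx}
\E\chi(z)\le\tfrac12\big(\chi(\kappa)+\chi(-\kappa)\big)\le\E\chi\big(\kappa\sqrt{\pi/2}\,\omega_1\big).
\end{equation}
The second step is Jensen's inequality, conditioned on the sign of $\omega_1$.

\section{Pseudo-densities with prescribed moments}\label{sc:ext}

Fix an order $k\ge1$ and put
\begin{equation}\label{eq:par}
\rho=p^{1/4},\quad D=\lceil C_0k\log p\rceil,\quad m=dD^2,\quad L=2dD,\quad \delta=c_0L^{-3d}.
\end{equation}
The constant $C_0$ is large and $c_0>0$ is small, both depending only on $d$. In particular, $k+dD<L$. Let $\mc H$ be the space of polynomials in $\omega$ of degree at most $m$, with the $L^2$ inner product. A polynomial $A\in\re[\alpha]$ acts on $\mc H$ as $A(\partial)$.

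\subsection{Two seminorms}

A \emph{column of order $n$} is a finite family $A=(A_\sigma)$ of $p\times\cdots\times p$ tensors with $n$ legs and entries in $\re[\alpha]$. A single tensor is a column with one label $\sigma$. For $B\subseteq[n]$, substitute $\alpha=\partial$, regard the legs in $B$ as inputs, and regard the other legs and the label as outputs. This gives the flattening
\[
A[B]:\ (\re^p)^{\otimes B}\otimes\mc H\ \longrightarrow\ \bigoplus_\sigma(\re^p)^{\otimes([n]\setminus B)}\otimes\mc H .
\]
Define
\[
\|A\|_\circ\coloneqq\max_{B\subseteq[n]}\ \rho^{\,n-2|B|}\,\|A[B]\| .
\]
A tensor $Q$ with entries in $\re[\alpha,\beta]$ is a finite sum of tensors which, after permuting legs, have the form $\sum_\sigma A_\sigma(\alpha)\otimes A'_\sigma(\beta)$. Let $\|Q\|_*$ be the infimum, over all such decompositions, of the sum of the products $\|A\|_\circ\|A'\|_\circ$.

A function on the cube with coefficients in $\re[\alpha]$ or $\re[\alpha,\beta]$ is uniquely written as
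\[
F=\sum_n\langle F_n,u^{\otimes n}\rangle,\qquad F_n\text{ symmetric},\quad F_n=\off(F_n).
\]
Its seminorm is the sum of the seminorms of the tensors $F_n$. For a polynomial in a further variable $t$, we also sum over the powers of $t$. The map $\Pi$ increases neither seminorm. If $F$ has coefficients in $\re[\alpha]$, then $\|F(\alpha)\|_*$ and $\|F(\beta)\|_*$ are at most $\|F\|_\circ$.

\begin{lemma}\label{lem:prod}
Let $F,F'$ have degree less than $L$ in $u$, and put $\Lambda=eL^{2d}$.
\begin{enumerate}
\item[(i)] If $\deg_uF'\le d$, then $\|FF'\|_\circ\le\Lambda\|F\|_\circ\|F'\|_\circ$. The same holds for $\|\cdot\|_*$.
\item[(ii)] If $F$ has coefficients in $\re[\alpha]$, then
\[
\big\|\Pi\big(F(\alpha)F(\beta)\big)\big\|_*\le e\rho^{-d}\Big(\sum_nL^n\rho^{d-n}\|F_n\|_\circ\Big)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Neither seminorm increases when legs are permuted, or when a leg is multiplied by a diagonal $0/1$ matrix.

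Contract two columns $A,A'$ of orders $n,n'$ along $r$ pairs of legs, and label the result by the pairs $(\sigma,\sigma')$. Choose input sets $B,B'$ among the free legs of $A,A'$. The resulting flattening is a product of two flattenings tensored with identities. In it, the contracted legs are outputs of $A$ and inputs of $A'$. The exponents of $\rho$ agree, since
\[
(n+n'-2r)-2(|B|+|B'|)=(n-2|B|)+\big(n'-2(|B'|+r)\big).
\]
So $\|\cdot\|_\circ$ is submultiplicative under contraction.

Absorbing one leg of a column into its label multiplies $\|\cdot\|_\circ$ by at most $\rho^{-1}$. Hence, for tensors $A,A'$ and a contraction $\otimes_r$ along $r$ pairs of legs,
\begin{equation}\label{eq:gain}
\|A(\alpha)\otimes_rA'(\beta)\|_*\le\rho^{-2r}\|A\|_\circ\|A'\|_\circ .
\end{equation}
The seminorm $\|\cdot\|_*$ is also submultiplicative under contraction. To see this, contract the two $\alpha$-factors with each other and the two $\beta$-factors with each other. Then absorb into the labels the legs that join an $\alpha$-factor to a $\beta$-factor.

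Since $u_l^2=1$, we have
\[
\langle F_n,u^{\otimes n}\rangle\langle F'_{n'},u^{\otimes n'}\rangle
=\sum_r\binom nr\binom{n'}rr!\,\big\langle\off(F_n\otimes_rF'_{n'}),\,u^{\otimes(n+n'-2r)}\big\rangle .
\]
Say $n'\le n<L$. The numerical coefficients sum to at most $(n+1)^{n'}\le L^{n'}$.

To bound the effect of $\off$, choose a random subset of $[p]$ that contains each element independently with probability $1/L$. Restrict the free legs of $F'_{n'}$ to this subset and those of $F_n$ to its complement. The expectation of the restricted tensor is $\off(F_n\otimes_rF'_{n'})$ times
\[
L^{-(n'-r)}(1-1/L)^{n-r}\ge e^{-1}L^{-n'} .
\]
Symmetrization does not increase the seminorms. So the total factor is at most $eL^{2\min(n,n')}$, which proves (i).

In (ii), only terms with $2r\ge n+n'-d$ survive. By \eqref{eq:gain}, the pair $(n,n')$ contributes at most $eL^{n+n'}\rho^{d-n-n'}\|F_n\|_\circ\|F_{n'}\|_\circ$. Summing gives (ii).
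\end{proof}

Next we turn functions into operators. Let
\[
\mc V=\bigoplus_{0\le s<L}\mc V_s,\qquad \mc V_s=\operatorname{span}\{u^I:|I|=s\}\otimes\mc H,
\]
and let $N$ act on $\mc V_s$ as multiplication by $s$. For $F=A(\alpha)A'(\beta)u^I$, define the operator $\widehat F$ on $\mc V$ by
\[
\langle\widehat Fv,v'\rangle=\E_{u,\omega}\big[u^I\,(A(\partial)v)\,(A'(\partial)v')\big],
\]
and extend linearly in $F$. If $F$ does not involve $\beta$, then $\widehat F$ is the compression of $F(\partial,u)$ to $\mc V$.

\begin{lemma}\label{lem:op}
If $\deg_uF\le n$, then $\|\widehat F\|\le(2\rho\sqrt L)^n\|F\|_*$. If, in addition, $F$ does not involve $\beta$, then $\|\rho^N\widehat F\rho^{-N}\|\le(2\sqrt L)^n\|F\|_\circ$.
\end{lemma}

\begin{proof}
It suffices to treat $F=\langle F_n,u^{\otimes n}\rangle$. Let $\theta_lu^I=u^{I\setminus\{l\}}$ if $l\in I$, and $\theta_lu^I=0$ otherwise. Multiplication by $u_l$ equals $\theta_l+\theta_l^*$, and operators with different $l$ commute. For $v\in\mc V$, the array $\Theta_bv=(\theta_{l_1}\cdots\theta_{l_b}v)_{l_1,\ldots,l_b}$ has norm at most $L^{b/2}\|v\|$. Since $F_n$ vanishes on repeated indices,
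\[
\langle\widehat Fv,v'\rangle=\sum_{B\subseteq[n]}\big\langle F_n[B]\,\Theta_{|B|}v,\ \Theta_{n-|B|}v'\big\rangle .
\]
Here an entry $A(\alpha)A'(\beta)$ of $F_n$ acts on $\mc H$ as $A'(\partial)^*A(\partial)$.

The term $B$ shifts the degree in $u$ by $n-2|B|$. Conjugation by $\rho^N$ therefore multiplies it by $\rho^{n-2|B|}$, which proves the second bound.

A flattening of $\sum_\sigma A_\sigma(\alpha)\otimes A'_\sigma(\beta)$ is a flattening of $A$ followed by the adjoint of a flattening of $A'$, both tensored with identities. Its norm is at most $\rho^n\|A\|_\circ\|A'\|_\circ$. This proves the first bound.
\end{proof}

\subsection{A bound for Schur complements}

We complexify $\mc V$ and take transposes with respect to the bilinear extension of its inner product. Let $P_s$ be the projection onto $\mc V_s$. The essential point of the next lemma is that its last bound does not involve $\rho$.

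\begin{lemma}\label{lem:schur}
Suppose $\|\rho^NT\rho^{-N}-I\|\le1/20$ and $\|G-I\|\le1/20$. Then the compression $A_s$ of $T^{\mathsf T}GT$ to $\mc V_{\le s}$ is invertible, and
\[
\|A_s\|\le2\rho^{2s},\qquad\|A_s^{-1}\|\le2\rho^{2s},\qquad\|P_sA_s^{-1}P_s\|\le2 .
\]
\end{lemma}

\begin{proof}
Put $U=\rho^NT\rho^{-N}$. Split the restriction of $T$ to $\mc V_{\le s}$ into $T_1:\mc V_{\le s}\to\mc V_{\le s}$ and $T_2:\mc V_{\le s}\to\mc V_{>s}$, and do the same for $U$. Then $\|U_1^{-1}\|\le20/19$ and $\|U_2\|\le1/20$. Both $\|T_1\|$ and $\|T_1^{-1}\|$ are at most $\frac{20}{19}\rho^s$.

The operator $\rho^{N-s}$ is a contraction on $\mc V_{\le s}$, and $\rho^{s-N}$ is a contraction on $\mc V_{>s}$. Hence
\[
E\coloneqq T_2T_1^{-1}=\rho^{s-N}U_2U_1^{-1}\rho^{N-s}
\quad\text{and}\quad
P_sT_1^{-1}=P_sU_1^{-1}\rho^{N-s}
\]
have norms at most $1/19$ and $20/19$, respectively. Now
\[
A_s=T_1^{\mathsf T}G'T_1,\qquad
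G'=\begin{bmatrix}I\\E\end{bmatrix}^{\mathsf T}G\begin{bmatrix}I\\E\end{bmatrix},\qquad\|G'-I\|\le0.06 .
\]
Since $P_sA_s^{-1}P_s=(P_sT_1^{-1})(G')^{-1}(P_sT_1^{-1})^{\mathsf T}$, all three bounds follow.
\end{proof}

\subsection{The extension theorem}

\begin{theorem}\label{thm:ext}
Let $y=\sum_{n=1}^d\langle y_n,u^{\otimes n}\rangle$ have coefficients in $\re[\alpha]$ of degree at most $d$. Suppose that
\begin{equation}\label{eq:hyp}
\|y_n\|_\circ\le\delta\rho^{n-d}\quad(n\in[d]),\qquad
\|y(\alpha+\beta)-y(\alpha)-y(\beta)\|_*\le\delta\rho^{-d}.
\end{equation}
Then, with probability at least $1-2^{-D}$ over $\omega$, there is a pseudo-density $\psi$ of order $k$ such that $\Pi\psi=1+\frac1{16}\mc Wy$.
\end{theorem}

\begin{proof}
In the first two steps, all polynomials in $t$ are reduced modulo $t^{D+1}$.

\smallskip\noindent\emph{Step 1: matching the moments.}
Consider functions $J$ that are divisible by $t$ and have degree at most $d$ in $u$. Put $R(J)=\Pi(e^J-1-J)$. All degrees in $u$ that occur are at most $dD<L$. By Lemma~\ref{lem:prod}(i), in either seminorm, $R$ is Lipschitz on the ball of radius $8d\delta$ with constant
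\[
\sum_{r\ge2}\frac{(8d\delta\Lambda)^{r-1}}{(r-1)!}\le\frac12 .
\]
Iterate $J\mapsto ty-R(J)$, starting from $0$. Each iteration fixes one more power of $t$. So we reach a fixed point $J$, and it satisfies
\begin{equation}\label{eq:match}
\Pi e^J=1+ty .
\end{equation}
Since $\|y\|_\circ\le d\delta$, we get $\|J\|_\circ\le2d\delta$. The same iteration with $y(\alpha+\beta)$ produces $J(\alpha+\beta)$. As $\|y(\alpha+\beta)\|_*\le3d\delta$, we get $\|J(\alpha+\beta)\|_*\le6d\delta$. By induction, the coefficients of $t^j$ in $J$ and in $e^J$ have degree at most $dj$ in $\alpha$.

\smallskip\noindent\emph{Step 2: $J$ is almost additive.}
Let $K=J(\alpha+\beta)-J(\alpha)-J(\beta)$. We claim that
\begin{equation}\label{eq:K}
\|K\|_*\le4\delta\rho^{-d}.
\end{equation}
Put $\Phi=e^J-1$. By \eqref{eq:match}, $\Phi_0=0$ and $\Phi_n=ty_n$ for $n\in[d]$. For $r\ge2$, the tensors $\Phi_n$ with $d(r-1)<n\le dr$ come only from the powers $J^{r'}$ with $r'\ge r$. Their seminorms sum to at most $2d\delta(2d\delta\Lambda)^{r-1}$. Together with \eqref{eq:hyp}, this gives
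\[
\sum_nL^n\rho^{d-n}\|\Phi_n\|_\circ\le\sum_{r\ge1}L^{dr}\,2d\delta\,(2d\delta\Lambda)^{r-1}\le4d\delta L^d .
\]
By Lemma~\ref{lem:prod}(ii) and the choice of $\delta$, we have $\|\Pi(\Phi(\alpha)\Phi(\beta))\|_*\le\delta\rho^{-d}$. Therefore
\[
\Pi e^{J(\alpha+\beta)}-\Pi e^{J(\alpha)+J(\beta)}
=t\big(y(\alpha+\beta)-y(\alpha)-y(\beta)\big)-\Pi\big(\Phi(\alpha)\Phi(\beta)\big)
\]
has seminorm at most $2\delta\rho^{-d}$. The left side also equals
\[
K+R(J(\alpha+\beta))-R(J(\alpha)+J(\beta)),
\]
whose seminorm is at least $\|K\|_*/2$ by Step 1. This proves \eqref{eq:K}.

\smallskip\noindent\emph{Step 3: an operator factorization.}
Regard $J$, $e^J$ and $e^K$ as polynomials of degree at most $D$ in $t$. Define
\[
\psi_t=\mc W(e^J),\qquad T(t)=\exp(\widehat J\,),\qquad G(t)=\widehat{e^K},
\]
where $\exp$ is the usual operator exponential. For complex $|t|\le1$, Lemmas~\ref{lem:prod} and~\ref{lem:op} and the bound \eqref{eq:K} give
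\[
\|\rho^N\widehat J\rho^{-N}\|\le(2\sqrt L)^d\,2d\delta,\qquad
\|G-I\|\le\sum_{r\ge1}(2\rho\sqrt L)^{dr}\Lambda^{r-1}(4\delta\rho^{-d})^r .
\]
The powers of $\rho$ cancel. For small $c_0$, Lemma~\ref{lem:schur} thus applies on the whole closed unit disc. By Cauchy's estimates, its three bounds also hold for every Taylor coefficient of $A_s(t)$, $A_s(t)^{-1}$ and $P_sA_s(t)^{-1}P_s$.

Modulo $t^{D+1}$ we have $e^{J(\alpha+\beta)}=e^Ke^{J(\alpha)}e^{J(\beta)}$. So \eqref{eq:wick} implies
\begin{equation}\label{eq:fact}
\E_{u,\omega}[\psi_t\,vv']\equiv\langle GTv,Tv'\rangle\pmod{t^{D+1}}
\qquad(v,v'\in\mc V_{\le k}).
\end{equation}
The compression to $\mc V$ has no effect here. Indeed, the coefficients of $e^{J(\partial,u)}v$ up to $t^D$ have degree at most $k+dD<L$ in $u$.

\smallskip\noindent\emph{Step 4: from operators to random matrices.}
For $s\le k$, consider the moment matrix
\[
H_s(t,\omega)=\big(\E_u[\psi_tu^Iu^{I'}]\big)_{|I|,|I'|\le s}=\sum_{j=0}^Dt^jH_{s,j}(\omega),\qquad H_{s,0}=I .
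\]
Its formal inverse has coefficients $Z_{s,0}=I$ and $Z_{s,j}=-\sum_{i=1}^jH_{s,i}Z_{s,j-i}$ for $j\in[D]$. The matrices $H_{s,j}$ and $Z_{s,j}$ are symmetric, and they have degree at most $dj$ in $\omega$. We call the block indexed by $|I|=|I'|=s$ the \emph{corner}.

Identify $\mc V_{\le s}$ with a space of vectors of polynomials in $\omega$. By \eqref{eq:fact}, for $j\le D$ the $j$th coefficient of $A_s(t)$ is multiplication by $H_{s,j}$, followed by the projection onto degree at most $m$. If $v$ has degree at most $m-dD$, the recursion for $Z_{s,j}v$ never exceeds degree $m$. So the $j$th coefficient of $A_s(t)^{-1}$ sends $v$ to $Z_{s,j}v$. By Step 3,
\[
\|Qv\|\le\lambda\|v\|\qquad\text{whenever }\deg_\omega v\le m-dD=dD(D-1).
\]
Here either $Q\in\{H_{s,j},Z_{s,j}\}$ and $\lambda=2\rho^{2k}$, or $Q$ is the corner of $Z_{s,j}$ and $\lambda=2$.

Apply this inequality $D$ times, starting from each constant basis vector. We get
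\[
\E\|Q(\omega)\|^{2D}\le\E\operatorname{tr}Q(\omega)^{2D}\le(p+1)^k\lambda^{2D}.
\]
By Markov's inequality, $\|Q(\omega)\|\le2\lambda$ for all these matrices with $j\in[D]$, except on an event of probability at most $3(k+1)D(p+1)^k4^{-D}$. This is at most $2^{-D}$ when $C_0$ is large.

\smallskip\noindent\emph{Step 5: positivity.}
Fix $\omega$ outside the exceptional event. Set $t=1/16$ and $Z_s=\sum_{j\le D}t^jZ_{s,j}$. Then $\|Z_s\|\le2\rho^{2k}$, and the corner of $Z_s$ is within $4/15$ of the identity. Only powers of $t$ above $D$ occur in $H_sZ_s-I$, so
\[
\|H_sZ_s-I\|\le D^2p^k16^{-D}.
\]
For large $C_0$, it follows that $H_s$ is invertible and $\|H_s^{-1}-Z_s\|\le1/4$. So the corner of $H_s^{-1}$ is positive definite. This corner is the inverse of the Schur complement of $H_{s-1}$ in $H_s$. Since $H_0=1$, induction on $s$ gives $H_k\succ0$. By \eqref{eq:match}, the function $\psi=\psi_{1/16}$ has the required moments.
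\end{proof}

We will use two special cases.

\begin{cor}\label{cor:ext}
In each of the following cases, and for each choice of sign, with probability at least $1-2^{-D}$ there is a pseudo-density $\psi$ of order $k$ with the stated moments.
\begin{enumerate}
\item[(i)] The vectors $\omega_1,\ldots,\omega_M\in\re^p$ are independent standard Gaussians, $M\ge p^{d/2}$, $n\in[d]$, and
\[
\Pi\psi=1\pm\frac{cD^{-4d}}{p^{d/4}\sqrt M}\sum_{i=1}^M\sum_{|I|=n}\omega_i^I\,u^I .
\]
\item[(ii)] The numbers $\omega_I$, $|I|=d$, are independent standard Gaussians, and
\[
\Pi\psi=1\pm\frac{cD^{-4d}}{p^{d/4}}\sum_{|I|=d}\omega_I\,u^I .
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $y$ have the single component $y_n=\pm\frac\tau{n!}\off(\sum_i\alpha_i^{\otimes n})$. Fix $B\subseteq[n]$. Write $\mathbf a$ for the output indices, $\mathbf b$ for the input indices, and $\partial_{i,\mathbf a}$ for the product of the $\partial_{i,l}$ over the entries $l$ of $\mathbf a$. The Cauchy--Schwarz inequality and \eqref{eq:der} give
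\[
\sum_{\mathbf a}\Big\|\sum_{i,\mathbf b}\partial_{i,\mathbf a}\partial_{i,\mathbf b}v_{\mathbf b}\Big\|^2
\le Mp^{|B|}\sum_{\mathbf b}\sum_{i,\mathbf a}\|\partial_{i,\mathbf a}\partial_{i,\mathbf b}v_{\mathbf b}\|^2
\le Mp^{|B|}m^n\|v\|^2 .
\]
Thus $\|\sum_i\alpha_i^{\otimes n}\|_\circ\le\sqrt M\rho^nm^{n/2}$. If $i$ is a label instead of a summation index, the factor $M$ disappears. So the column $(\alpha_i^{\otimes r})_i$ has seminorm at most $\rho^rm^{r/2}$ for $r\ge1$.

The map $\off$ increases either seminorm by a factor of at most $n^n$. To see this, color $[p]$ at random with $n$ colors and restrict the $j$th leg to the $j$th color. Expanding $(\alpha_i+\beta_i)^{\otimes n}$, we obtain
\[
\|y_n\|_\circ\le C\tau\sqrt M\rho^nm^{d/2},\qquad
\|y(\alpha+\beta)-y(\alpha)-y(\beta)\|_*\le C\tau\rho^dm^{d/2}.
\]
Since $\sqrt M\ge\rho^d$ and $\delta m^{-d/2}\ge cD^{-4d}$, the conditions \eqref{eq:hyp} hold for $\tau=cD^{-4d}/(\rho^d\sqrt M)$. As $y$ is multilinear in $\alpha$, we have $\mc Wy=y(\omega)$.

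(ii) Take $y=\pm\tau\sum_I\alpha_Iu^I$. It is linear in $\alpha$, so the second condition in \eqref{eq:hyp} is trivial. The same use of Cauchy--Schwarz gives $\|y_d\|_\circ\le C\tau\rho^d\sqrt m$. So $\tau=cD^{-4d}\rho^{-d}$ is admissible.
\end{proof}

\begin{example}
Consider maximizing the random form $\sum_{|I|=d}\omega_Iu^I$ on the cube. Its maximum is $O(p^{(d+1)/2})$ with high probability, by a union bound. By Corollary~\ref{cor:ext}(ii), with high probability the $k$th order relaxation has value at least $cp^{3d/4}(k\log p)^{-4d}$. This is a lower bound of the kind in \cite{HKPRSS,PR}, with only a logarithmic loss at each fixed order.
\end{example}

\section{Sample bounds for the Moment-SOS relaxations}\label{sc:sample}

The following is our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:main} holds, $k\ge1$ and $M\ge p^{d/2}$. Let
\begin{equation}\label{eq:eps}
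\eps=C\kappa^{2d}(k\log p)^{4d}\sqrt{p^{d/2}/M},
\end{equation}
where $C$ is a suitable constant depending only on $d$. With probability at least $1-p^{-k}$,
\begin{equation}\label{eq:main}
\big|\E_{\nu_M}[q]-\E_\nu[q]\big|\le\eps\,\E_\nu[q]
\qquad\text{for all }q\in\qm\cap\re[\xi]_d .
\end{equation}
\end{theorem}

\begin{proof}
Each such $q$ is nonnegative on $\supp\nu$. If $\E_\nu[q]=0$, it vanishes there. So we may assume $\E_\nu[q]=1$. Let $\Delta$ be the supremum of $|\E_{\nu_M}[q]-1|$ over these $q$.

First, we pass to the cube. For $j=(j_1,\ldots,j_p)\in[d]^p$, put
\[
q_{j,I}=\E_\nu\Big[q\prod_{l\in I}\phi_{l,j_l}(\xi_l)\Big].
\]
This is zero if $|I|>d$. Let $\xi_l^{+1},\xi_l^{-1}$ be independent random variables with the laws $(1\pm\phi_{l,j_l}/\kappa)\nu_l$. Then
\[
F(u)\coloneqq\E\,q(\xi_1^{u_1},\ldots,\xi_p^{u_p})=\sum_{|I|\le d}\kappa^{-|I|}q_{j,I}u^I .
\]

We claim that $F\in\mc F_k$. Since $\supp\nu$ is a compact product set, we can shift constants and write $g_i=\sum_lg_{il}(\xi_l)$ with $g_{il}\ge0$ on $\supp\nu_l$. Fix the values of all $\xi_l^{\pm1}$. Then $\xi_l^{u_l}$ is an affine function of $u_l\in\{-1,1\}$. Also $g_{il}(\xi_l^{u_l})$ is nonnegative, so it is the square of such a function. If $g_i$ is not constant, its multiplier $\sigma_i$ is a sum of squares of polynomials of degree at most $k-1$. Hence, on the cube, $q(\xi_1^{u_1},\ldots,\xi_p^{u_p})$ is a sum of squares of polynomials of degree at most $k$. Averaging proves the claim.

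For $z=(z_1,\ldots,z_M)\in(\re^p)^M$, define
\[
\Gamma_n(z)=\sup_{F\in\mc F_k}\Big|\frac1M\sum_{i=1}^M\sum_{|I|=n}F_I\,z_i^I\Big| .
\]
Let $z(j)$ have entries $z(j)_{il}=\phi_{l,j_l}(\xi_l^{(i)})$, and let $j$ be uniform on $[d]^p$. Expand $q$ on $\supp\nu$ in products of the orthonormal polynomials. A product that involves $n$ coordinates has the degrees prescribed by $j$ with probability $d^{-n}$. Thus
\[
\E_{\nu_M}[q]-1=\sum_{n=1}^dd^n\,\E_j\Big[\frac1M\sum_{i=1}^M\sum_{|I|=n}q_{j,I}\,z(j)_i^I\Big],
\]
and consequently
\begin{equation}\label{eq:Delta}
\Delta\le\sum_{n=1}^d(d\kappa)^n\,\E_j\Gamma_n(z(j)).
\end{equation}

Second, we bound $\Gamma_n$ at a Gaussian point $\omega$. Let $\eps_0=c^{-1}D^{4d}p^{d/4}/\sqrt M$, where $c\le1$ is the constant in Corollary~\ref{cor:ext}(i). With probability at least $1-2^{1-D}$, the pseudo-densities for both signs exist. Pairing them with $F\in\mc F_k$ gives $\Gamma_n(\omega)\le\eps_0$. Since $|F_I|\le1$, the $L^2$ norm of $\Gamma_n(\omega)$ is at most $p^d/\sqrt M$. For large $C_0$, we conclude that
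\[
\E\big(\Gamma_n(\omega)-\eps_0\big)_+\le2^{(1-D)/2}p^d/\sqrt M\le p^{-k}\eps_0 .
\]

Last, we return to the samples. For fixed $j$, the entries of $z(j)$ are independent, centered and bounded by $\kappa$. The function $\Gamma_n$ is homogeneous of degree $n$ and convex in each single entry. Applying \eqref{eq:cvx} to one entry at a time gives
\[
\E\big(\Gamma_n(z(j))-(2\kappa)^n\eps_0\big)_+\le(2\kappa)^np^{-k}\eps_0 .
\]
Put $\eps_1=\eps_0\sum_{n=1}^d(2d\kappa^2)^n$. By \eqref{eq:Delta}, $\E(\Delta-\eps_1)_+\le p^{-k}\eps_1$. Markov's inequality shows that $\Delta\le2\eps_1$ with probability at least $1-p^{-k}$. Finally, $2\eps_1\le\eps$ by \eqref{eq:par}.
\end{proof}

The theorem also covers factor models $\xi=A\zeta+a$ with linear $g_i$ and $\supp\nu\subseteq S$, if $\zeta\in\re^p$ satisfies Assumption~\ref{as:main}(i). One simply applies it to $\zeta$.

We now state the consequence for DRO.

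\begin{cor}\label{cor:dro}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:main} holds and $\eps<1$. Let $Y$ be any set containing $\hat y$. If $h(x,\cdot)$ satisfies \eqref{eq:relax} and $b-h(x,\cdot)\in\qm$ for a number $b$, then
\[
\E_\nu[h(x,\xi)]\ge-\frac{\eps}{1-\eps}\,b .
\]
All of $Y,h,x,b$ may depend on the samples.
\end{cor}

\begin{proof}
Write $h(x,\cdot)=\sigma+q$ with $\sigma\in\qm$ and $q\in Y^*$. Then $b-q=(b-h)+\sigma$ lies in $\qm\cap\re[\xi]_d$. Therefore
\[
(1-\eps)\E_\nu[b-h]\le(1-\eps)\E_\nu[b-q]\le\E_{\nu_M}[b-q]\le b.\qedhere
\]
\end{proof}

\begin{example}\label{ex:loss}
Let $h=x_0-\ell(x,\xi)$, where the loss $\ell(x,\cdot)$ is SOS of degree at most $2k$. This includes the even powers of the deviation of a portfolio return from a target. We can take $b=x_0$. So every $(x_0,x)$ satisfying \eqref{eq:relax} obeys
\[
\E_\nu[\ell(x,\xi)]\le x_0/(1-\eps).
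\]
By \eqref{eq:eps}, a given $\eps<1$ is reached with $C\kappa^{4d}\eps^{-2}p^{d/2}(k\log p)^{8d}$ samples. This holds even for $Y=\{\hat y\}$, where there is no radius to tune.
\end{example}

\begin{example}
The exponent $d/2$ cannot be lowered when $d$ is even. Suppose no $\nu_l$ is a point mass and $M<\binom p{d/2}$. Some nonzero multilinear form $q$ of degree $d/2$ vanishes at all samples, while $\E_\nu[q^2]>0$. For $Y=\{\hat y\}$, the polynomial $h=-q^2$ satisfies \eqref{eq:relax}, and $b=0$ is a certified upper bound for $k\ge d/2$. So neither \eqref{eq:main} nor the conclusion of Corollary~\ref{cor:dro} holds with any $\eps<1$.
\end{example}

\section{Comparisons with nonnegative polynomials}\label{sc:compare}

\subsection{The gap between the DRO and its relaxations}

The exact problem does not share the guarantee in Example~\ref{ex:loss}. We show this with a polynomial that peaks at the samples. Such polynomials are standard in tensor decomposition \cite{LPST,MSS}.

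\begin{theorem}\label{thm:gap}
Fix $d\ge3$ and $\eta>0$. Let $\nu$ be uniform on $S=[-1,1]^p$, let $g=(1-\xi_l^2)_{l\in[p]}$, and let $Y=\{\hat y\}$. Suppose $p^{d/2+\eta}\le M\le p^{d-1}$. With probability tending to one as $p\to\infty$, there is a square $\ell$ of degree at most $4d$, with $0\le\ell\le2$ on $S$, such that
\[
\sup_{\mu\in\mc M}\E_\mu[\ell]\le1-c,\qquad\E_\nu[\ell]=1-o(1),
\]
and, for all $2d\le k\le p^{\eta/(9d)}$,
\[
\inf\{x_0:\ x_0-\ell\in\qm+Y^*\}\ge1-o(1).
\]
\end{theorem}

\begin{proof}
Choose disjoint blocks $B_1,\ldots,B_d\subseteq[p]$ of size $b=\lfloor p/d\rfloor$. Put
\[
v(\xi)=b^{-d/2}\,\xi_{B_1}\otimes\cdots\otimes\xi_{B_d},\qquad
V=\sum_{i=1}^Mv(\xi^{(i)}),\qquad P(\xi)=\langle V,v(\xi)\rangle .
\]
Then $\E_{\nu_M}[P]=\|V\|^2/M$ and $\E_\nu[P^2]=(3b)^{-d}\|V\|^2$. The diagonal part of $\|V\|^2/M$ is an average of independent variables in $[0,1]$ with mean $3^{-d}$. The off-diagonal part has second moment at most $2(9b)^{-d}$. So, in probability,
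\[
\E_{\nu_M}[P]\to3^{-d},\qquad\E_\nu[P^2]\to0 .
\]

Next we bound $P$ on $S$. Fix unit vectors $a_1,\ldots,a_d\in\re^b$, and let $Z=\langle v(\xi),a_1\otimes\cdots\otimes a_d\rangle$. It is a product of $d$ independent centered factors. Each factor is bounded by one and has $r$th absolute moment at most $(Cr/b)^{r/2}$. For $r\ge2$, use this moment bound for two factors and the bound $1/b$ for the others. We get
\[
\E|Z|^r\le r!\,C^rb^{-d}\,b^{-(r-2)} .
\]
By Bernstein's inequality \cite[Theorem~2.10]{BLM}, with probability at least $1-2e^{-\lambda}$,
\[
|\langle V,a_1\otimes\cdots\otimes a_d\rangle|\le C\big(\sqrt{M\lambda/b^d}+\lambda/b\big).
\]
Let each $a_j$ range over a $1/(2d)$-net of the unit sphere. There are at most $(1+4d)^p$ choices, and the maximum over all unit vectors is at most twice the maximum over the nets. Taking $\lambda=Cp$ shows that $|P|\le C_1$ on $S$ with probability tending to one, where $C_1$ depends only on $d$.

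Set $q=1-P/C_1$ and $\ell=\big(q(3-q)/2\big)^2$. On $S$ we have $0\le q\le2$ and $q(3-q)^2\le4$, so $0\le\ell\le q$. Every $\mu\in\mc M$ therefore satisfies
\[
\E_\mu[\ell]\le\E_\mu[q]=\E_{\nu_M}[q]\le1-c .
\]
Since $\E_\nu[(q-1)^2]\to0$, we have $\E_\nu[\ell]\to1$. Finally, apply Theorem~\ref{thm:main} at the order $\lfloor p^{\eta/(9d)}\rfloor$, for which $\eps=o(1)$. The cones $\qm$ increase with $k$, so Example~\ref{ex:loss} gives the last assertion.
\end{proof}

On these instances the hierarchy of \cite{NYZZ,NZ} has a constant gap until its order exceeds a power of $p$. Below that order its value is an asymptotically valid bound on the true loss, while the exact value is not.

\subsection{Volumes of the cones in the hierarchy}

Let $d$ be even and let $\sigma$ be the uniform probability measure on the unit sphere of $\re^p$. Let $\mc E$ be the space of forms of degree $d$ with mean zero, with the $L^2(\sigma)$ inner product. Put $n_1=\dim\mc E$. For $k\ge d/2$, define
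\[
\mc B_k=\Big\{q-\|\xi\|^d:\ q\text{ is a form of degree }d,\ \int q\,{\rm d}\sigma=1,\ \|\xi\|^{2k-d}q\text{ is SOS}\Big\}.
\]
Define $\mc B_\infty$ in the same way, with all nonnegative forms $q$. By Reznick's theorem \cite{Rez}, the sets $\mc B_k$ cover the interior of $\mc B_\infty$. The volume radius $\vrad(\mc B)$ is the radius of a ball in $\mc E$ with the same volume as $\mc B$. Blekherman \cite{Ble} proved that
\[
\vrad(\mc B_\infty)\ge cp^{-1/2},\qquad\vrad(\mc B_{d/2})\le Cp^{-d/4}.
\]

\begin{theorem}\label{thm:vol}
For every even $d$ and every $k\ge d/2$,
\[
\vrad(\mc B_k)\le C(k\log p)^{4d}\,p^{-d/4}.
\]
In particular, if $d\ge4$ is fixed and $k\le p^{1/33}$, then $\vrad(\mc B_k)/\vrad(\mc B_\infty)\to0$ as $p\to\infty$.
\end{theorem}

\begin{proof}
Let $q-\|\xi\|^d\in\mc B_k$. On the sphere, $q$ is a sum of squares of polynomials of degree at most $k$. Hence
\[
F(u)=\int q(u_1|\xi_1|,\ldots,u_p|\xi_p|)\,{\rm d}\sigma
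\]
belongs to $\mc F_k$. For $|I|=d$, let $q_I$ be the coefficient of $\xi^I$ in $q$, and let $a_1,a_2$ be the $L^1(\sigma)$ and $L^2(\sigma)$ norms of $\xi^I$. Then $F_I=a_1q_I$. Writing a Gaussian vector in polar coordinates shows that $a_2\le(\pi/2)^{d/2}a_1$.

By parity, $\xi^I$ is orthogonal to every other monomial of degree $d$. So the forms $\xi^I/a_2$ are an orthonormal basis of a subspace $\mc E_0\subseteq\mc E$, and the corresponding coordinates of $q-\|\xi\|^d$ are $(a_2/a_1)F_I$. By Corollary~\ref{cor:ext}(ii), and by $|F_I|\le1$ on its exceptional event,
\begin{equation}\label{eq:width}
\E\sup_{F\in\mc F_k}\sum_{|I|=d}\omega_IF_I\le CD^{4d}p^{d/4}+2^{-D/2}p^d\le CD^{4d}p^{d/4}.
\end{equation}

Rotation invariance gives $\|q\|_{L^\infty}\le\sqrt{n_1+1}\,\|q\|_{L^2}$ on the sphere. Since $q\ge0$ has mean one, also $\|q\|_{L^2}^2\le\|q\|_{L^\infty}$. So $\mc B_k$ lies in the ball of radius $\sqrt{n_1+1}$.

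Let $A$ act as the identity on $\mc E_0$ and as $1/n_1$ on its orthogonal complement. That complement has dimension at most $Cn_1/p$, so $(\det A)^{1/n_1}\ge c$. As in \cite{Ble}, we now use Urysohn's inequality. It says that
\[
\vrad(\mc B)\le\frac{\E\sup_{v\in\mc B}\langle\omega,v\rangle}{\E\|\omega\|}
\]
for a convex body $\mc B\subseteq\mc E$ and a standard Gaussian vector $\omega\in\mc E$. For $\mc B=A\mc B_k$, the complement of $\mc E_0$ contributes at most $2$ to the numerator. The contribution of $\mc E_0$ is bounded by \eqref{eq:width}, up to the factor $a_2/a_1$. Since $\E\|\omega\|\ge cp^{d/2}$, the first assertion follows. The second holds because $4d/33<d/4-1/2$ for $d\ge4$.
\end{proof}

\section{Conclusions and discussions}\label{sc:con}

Under Assumption~\ref{as:main}, every fixed order of the Moment-SOS hierarchy has the guarantee of Corollary~\ref{cor:dro} after $p^{d/2}$ samples, up to logarithmic factors. For even $d$ this exponent is optimal. For $d\ge3$ the exact DRO can need polynomially more samples, so a relaxation that is not tight can be the safer model.

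Several questions are left open. We have not optimized the factor $(k\log p)^{4d}$, and we do not know whether the logarithms can be removed for fixed $k$. Apart from linear factor models, the proof uses the independence of the coordinates, and a version for log-concave distributions would be useful. Finally, Theorem~\ref{thm:vol} concerns the multipliers $\|\xi\|^{2k-d}$. It would be interesting to know whether it remains true for arbitrary SOS multipliers of the same degree.

\end{document}
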